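# Partitioning by Link Across Skip Connections: Rigidity and the Exact Latency Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical independent submodel training (HIST) divides a neural network among $N$ cells so that every link is trained by exactly one cell, and chooses the submodel sizes to minimize latency. Its partition is designed for a chain of layers. We ask which sizes remain possible when the network has skip connections and each submodel is a dense network holding the same share of every weight matrix. All sizes are possible if the graph of layers is bipartite. Otherwise each $N$ allows only finitely many size vectors, however wide the layers are. For ResNets, a partition among $N$ cells exists if and only if $N\notin\{2,3,5,6,8,11,14\}$, and an equal one exists if and only if $N$ is a perfect square. We determine the resulting latency penalty for every $N$: it is $N/\lfloor\sqrt N\rfloor^2$ for identical cells, and its worst case over cell speeds increases to exactly $4$. For general architectures, the fractional chromatic number determines which individual shares occur. If links may be left untrained, the $1/N^2$ ratio of neuron partitioning can be beaten exactly when the chromatic number is at most $\binom N2+1$.

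## I. Introduction

Submodel training lets devices with little memory take part in training a large network. In the scheme of Yuan et al. [2], every hidden layer is cut into $N$ disjoint parts. Each submodel then holds a fraction $1/N^2$ of each hidden weight matrix, and a fraction $1-1/N$ of the links goes untrained in every round.

Fang, Han and Brinton [1] avoid this loss by partitioning *by link*. They split every second layer and share the layers in between, which raises the partition ratio to $1/N$. The split can have any proportions. Their latency optimization relies on this freedom to give larger submodels to faster cells.

Alternation is impossible around an odd cycle of layers, and skip connections create such cycles. A standard ResNet-18 [3], an architecture used in the experiments of [1], contains triangles. This raises the question of the present paper: **does some other partition by link exist for such networks, and how much of the optimized latency can it deliver?**

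### A. Main Contributions

- We show that a single odd cycle makes partitioning by link rigid, and we determine the possible individual shares for every architecture. For ResNets we determine all possible numbers of cells (Section III).
- We compute the latency penalty of ResNets for every $N$, both for identical cells and in the worst case over speeds. A simple rounding algorithm attains the optimal worst-case guarantee. For every architecture, the penalty disappears when no cell holds a significant part of the total speed (Section IV).
- We bound the best partition ratio when links may be left untrained, and find exactly when it collapses to $1/N^2$ (Section V).

The impossibility results hold at all widths. The constructions require widths that are suitable multiples.

### B. Related Works

**Submodel training:** The ratios $1/N^2$ of [2] and $1/N$ of [1] are the closest earlier results. HeteroFL [5] uses narrow submodels that overlap, and ResIST [6] divides a ResNet by depth. Convergence analyses such as [7], [8] take the masks as given. We know of no earlier result on which mask sizes an architecture with skip connections can realize.

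**Designs:** Chisaki, Fuji-Hara and Miyamoto [9] use orthogonal arrays to balance dropout over consecutive layers. Meagher and Stevens [10] study covering arrays on graphs. In our terms, their setting includes equal submodels whose neuron sets in each layer either coincide or are disjoint. Our basic split is this classical construction, and our coloring of layers by pairs of cells adapts an argument from [10]. We allow unequal sizes and arbitrary intersections.

**Subsquares and dissections:** For a triangle, our problem is closely related to cutting a Latin square into subsquares. Earlier work treats a single hole [11], [12], subsquares with disjoint rows, columns and symbols [13], and overlapping subsquares [14]. For complete graphs, the necessary condition in Theorem 1(c) is Horton's bound [11]. Our proof of sufficiency adapts Wilson's finite-field technique [15]. Theorem 1(b) parallels the rigidity of squared squares [16], and our rounding follows the idea of Kraft's inequality.

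## II. Partitioning by Link on a General Architecture

### A. System Model and Formulation

An architecture is a finite, connected, simple *layer graph* $G=(V,E)$ with at least one edge. Each vertex $v$ is a layer with a finite set $X_v$ of neurons or channels. Each edge $uv$ is a weight matrix, whose *links* form the set $X_u\times X_v$. Biases, normalization parameters, and the input and output matrices are left outside the model.

Let $\chi$ be the chromatic number of $G$. Let $\chi_f$ be its fractional chromatic number, the least total weight of a family of independent sets covering every vertex with weight at least one.

- A chain of layers is a path, so it is bipartite.
- In a ResNet, tensors joined by identity shortcuts keep the same channels and form one vertex. Each downsampling block of ResNet-18 forms a triangle with its projection shortcut. Each bottleneck block of ResNet-50 with an identity shortcut is also a triangle. Both graphs can be 3-colored block by block.
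- A dense block [4] with $k$ feature groups and no bottlenecks is the complete graph $K_k$.

We call $G$ *ResNet-type* if $\chi=3$ and $G$ contains a triangle.

### B. Assumptions

**Assumption 1 (Dense submodels).** An active cell $j$ holds a nonempty set $A_{v,j}\subseteq X_v$ in every layer. Its mask consists of all links in $A_{u,j}\times A_{v,j}$ for $uv\in E$. An idle cell holds nothing.

A *link partition* is a family of such masks containing every link exactly once, as required in [1]. Write $a_{v,j}=|A_{v,j}|/|X_v|$.

**Assumption 2 (Proportional submodels).** Cell $j$ holds the same *share* $w_j$ of every matrix, so $a_{u,j}a_{v,j}=w_j$ for all $uv\in E$.

The schemes of [1] and [2] satisfy both assumptions on the hidden matrices. Assumption 2 makes computation proportional to mask size even when matrices have different costs per weight. Also, after neurons are permuted at random, each link lies in mask $j$ with probability $w_j$, as the analysis in [1] requires.

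A share vector $w$ is *feasible* if some choice of widths admits a proportional link partition with these shares.

### C. Algorithm Description

A *$q$-split* divides a network into $q^2$ submodels of equal share. Color $G$ properly and cut each layer into $q$ equal parts.

If $\chi=3$, cell $(r,s)\in\mathbb Z_q^2$ takes part $r$, $s$ or $r+s$ of a layer, according to its color. Any two of these values determine $(r,s)$, so every link has one owner. For example, four ResNets of half width train every link exactly once.

For general $\chi$, the same works with $\chi-2$ mutually orthogonal Latin squares of order $q$. These exist for every prime power $q\ge\chi-1$, and for every integer $q\ge q_0(\chi)$ [17]. A submodel can be split again, which leads to the following procedure.

**Algorithm 1.** The inputs are positive target shares $s_j$ with sum one, a factor $\lambda$, and a prime power $p\ge\chi-1$.

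1. Round each $\lambda s_j$ down to a value $u_j\in\{1,p^{-2},p^{-4},\dots\}$.
2. Start with a pool containing only the full network.
3. Visit the cells in decreasing order of $u_j$. For cell $j$, apply $p$-splits until all pool members have share $u_j$, and give one member to the cell.
4. Stop when the pool is empty. Any remaining cells are idle.

Serving cell $j$ removes share $u_j$ from the pool. Hence, if $\sum_j u_j\ge1$, the output is a proportional link partition with $w_j\le\lambda s_j$.

## III. Feasibility Analysis

### A. Analytical Results

**Theorem 1.** If $G$ is bipartite, every rational share vector is feasible. If $G$ is not bipartite, the following hold.

(a) There is no link partition with two or three active cells, even without Assumption 2.

(b) At most $2^{N^2}$ share vectors with $N$ positive entries are feasible.

(c) A number $w\in(0,1)$ is an entry of some feasible vector if and only if $\sqrt w$ is rational and $\sqrt w\le 1/(\chi_f-1)$.

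*Proof.* See Appendix A.

**Theorem 2.** A ResNet-type architecture has a proportional link partition with exactly $N$ active cells if and only if
$$N\notin\{2,3,5,6,8,11,14\}.$$
It has one with equal shares if and only if $N$ is a perfect square.

*Proof.* See Appendix A.

**Corollary 1.** Let $q\ge2$ and $2\le N\le q^2$. Then $K_{q+1}$ has a proportional link partition with $N$ active cells if and only if $N=q^2$ and an affine plane of order $q$ exists.

*Proof.* See Appendix A.

### B. Implications of Theorems 1 and 2

*The effect of width:* On a chain, wide layers approximate any share vector. With an odd cycle, the list of feasible vectors stays finite. The obstruction is therefore not a rounding effect.

*The choice of $N$:* The ResNet-18 experiments in [1] use $N=2$ and $N=4$. With the standard projection shortcuts included, only the second value admits a link partition into dense submodels. Leaving those small matrices unpartitioned restores bipartiteness. In ResNet-50, the same remedy must exempt a matrix in every identity block.

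*The role of the triangle:* Theorem 2 does not extend to the 5-cycle. Label its layers by the pairs $12,34,51,23,45$. Give layer $ij$ three neurons, held by the cells $\{0,i\}$, $\{0,j\}$ and $\{1,\dots,5\}\setminus\{i,j\}$. This is a proportional link partition among six cells. Cell $0$ has share $4/9$, the maximum allowed by Theorem 1(c).

## IV. Latency Optimization

### A. Training Latency Analysis

In the latency models of [1], the round time of a cell is linear in its mask size. After normalization it equals $w_j/s_j$, where the speeds $s_j>0$ sum to one. When the cap on mask sizes is inactive, the optimum in [1] is $w=s$ up to integer rounding, with latency $1$. The *latency penalty* of the architecture is therefore
$$\Lambda(G,s)=\inf_{w\text{ feasible}}\ \max_j\frac{w_j}{s_j},$$
where idle cells are allowed. For bipartite $G$, Theorem 1 gives $\Lambda=1$.

### B. Mask Size Optimization

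We begin with identical cells.

**Theorem 3.** If $G$ is not bipartite and $s_j=1/N$ for all $j$, then
$$\Lambda(G,s)\ge N/\lfloor\sqrt N\rfloor^2 .$$
Equality holds for every $N$ if $\chi=3$, and for all sufficiently large $N$ in general.

*Proof.* See Appendix A.

Thus eight identical cells complete a round of ResNet training no faster than four, even with unequal shares. Our main result covers arbitrary speeds.

**Theorem 4.** For every ResNet-type architecture and every number $N$ of cells,
$$\max_s\Lambda(G,s)=Z_N:=\sum_{j=1}^N4^{-\lfloor(j-1)/3\rfloor}.$$
Algorithm 1 with $p=2$ and $\lambda=Z_N$ achieves latency at most $Z_N$ for every $s$. The values $Z_N$ increase to $4$.

*Proof.* See Appendix A.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Identical cells | 2 | 3 | 1 | 1.25 | 1.5 | 1.75 | 2 | 1 |
| Worst case $Z_N$ | 2 | 3 | 3.25 | 3.5 | 3.75 | 3.8125 | 3.875 | 3.9375 |

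By Theorem 1(a), the penalties for $N=2$ and $N=3$ remain without Assumption 2. For other architectures we obtain the following bounds.

**Theorem 5.** Let $G$ be non-bipartite, and let $p$ be the least prime power with $p\ge\chi-1$. Then
$$(\chi_f-1)^2-1\le\sup_{N,s}\Lambda(G,s)\le p^2 .$$
Moreover, $\Lambda(G,s)\le1+C(\max_js_j)^{1/3}$, where $C$ depends only on $\chi$.

*Proof.* See Appendix A.

For a dense block $K_{p+1}$ with $p$ a prime power, the worst-case penalty thus lies between $p^2-1$ and $p^2$.

## V. Partitioning with Untrained Links

We now drop Assumption 2 and allow links to have no owner. The *partition ratio* $\rho_N(G)$ is the supremum, over all widths, of the numbers $\rho$ for which $N$ dense submodels with disjoint masks can each hold at least a fraction $\rho$ of every matrix. Clearly $1/N^2\le\rho_N(G)\le1/N$.

**Theorem 6.** Let $N\ge2$.

(a) If $\chi\le\binom N2+1$, then $\rho_N(G)\ge\frac1{N(N-1)}$. Otherwise $\rho_N(G)=1/N^2$.

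(b) If $p$ is a prime power with $p\ge\max\{\sqrt N,\chi-1\}$, then
$$\frac{N(\chi_f-2)}{N+\chi_f}\le\rho_N(G)^{-1/2}\le p .$$

*Proof.* See Appendix A.

For ResNets this gives $\rho_2=\rho_3=\rho_4=1/4$. For a dense block $K_k$, the ratio has order $1/N$ when $k\le\sqrt N$, order $1/k^2$ when $\sqrt N\le k\le N$, and order $1/N^2$ when $k\ge N$. The ratios of [1] and [2] are the two ends of this range.

## VI. Conclusion and Future Work

Within dense, proportional submodels, the freedom to choose mask sizes belongs exactly to bipartite architectures. For ResNets we found all possible numbers of cells and the exact worst-case cost of losing that freedom.

Some questions remain open. For general graphs, Theorem 5 only bounds the worst-case penalty. Its exponent $1/3$ may be improvable, although Theorem 3 shows that it cannot exceed $1/2$. Our results concern the time per round, and we have not measured how the new masks affect accuracy. Sparse, overlapping and depth-wise submodels fall outside our assumptions and may avoid the penalty.

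## Appendix

### A. Proof of Theorems 1–6

Let $O(x)$ be the *owner set* of neuron $x$, the set of cells holding it. Let $o^v_{ij}$ be the fraction of layer $v$ held by both $i$ and $j$. We say that $i$ and $j$ *meet* in $v$ if $o^v_{ij}>0$.

Since masks are disjoint, the layers in which two cells meet form an independent set. In a link partition, the owner sets of neurons in adjacent layers have exactly one common element.

We use five lemmas, proved in Appendix B. The first four concern a proportional link partition with $N$ active cells.

**Lemma 1.** If $G$ is not bipartite, then $a_{v,j}=a_j:=\sqrt{w_j}$ for every $v$. We call $a_j$ the *width* of cell $j$. For every neuron $x$, cell $i$ and layer $v$,
$$\sum_{j\in O(x)}a_j=1,\tag{1}$$
$$\sum_{j\ne i}o^v_{ij}a_j=a_i(1-a_i),\tag{2}$$
$$\Big\lceil\frac1{\max_ja_j}\Big\rceil\le\frac1{|X_v|}\sum_{x\in X_v}|O(x)|=\sum_ja_j\le\sqrt N.\tag{3}$$

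A *box of width $\sigma$* consists of a fraction $\sigma$ of every layer. Cells *fill* the box if they lie in it and partition its links. They then form a proportional link partition of the box.

**Lemma 2.** Let $G=K_3$. Suppose that the neurons held by all cells of a set $P$ make up a fraction $o>0$ of some layer, and that $\sigma=1-\sum_{j\in P}a_j>0$. Then $o\le\sigma$. If $o=\sigma$, the other cells holding any of these neurons fill a box of width $\sigma$. The box consists of these neurons and, in the other two layers, the neurons held by no cell of $P$.

**Lemma 3.** Let $G=K_3$, with layers $1,2,3$, and let $S\ne T$ be owner sets in layer $1$. Then $|S\setminus T|\ge2$. If $S\setminus T=\{i,l\}$, then $a_i=a_l$. If also $|T\setminus S|=2$, the two cells of $T\setminus S$ hold exactly $A_{2,i}\times A_{3,l}$ and $A_{2,l}\times A_{3,i}$ in the matrix between layers $2$ and $3$.

**Lemma 4.** If $G=K_3$, then for some integer $i\ge0$ at least $3i+1$ cells have width at least $2^{-i}$.

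A *thread* is a submodel with one neuron in each layer.

**Lemma 5.** Suppose that a list of threads covers every link in a set $\mathcal L$ exactly $m\ge1$ times and covers no other link. Then, after all neurons are replaced by a suitable common number of copies, the copies of the links in $\mathcal L$ can be partitioned into threads.

#### 1) Proof of Theorem 1

If $G$ is bipartite, split each layer on one side in the proportions $w$, and share the other side. This is the scheme of [1]. Now let $G$ be non-bipartite.

(a) Cells 1 and 2 cannot meet in both ends of an edge $uv$. Suppose that they meet in neither. Then neither owns any link of $A_{u,1}\times A_{v,2}$ or $A_{u,2}\times A_{v,1}$. A third cell must own all these links, so it also holds $A_{u,1}\times A_{v,1}$, which is impossible. Hence the two cells meet in exactly one end of every edge. This makes $G$ bipartite, a contradiction.

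(b) Let $W\subseteq\mathbb R^N$ be spanned by the indicator vectors of the owner sets in one layer, and choose a basis among them. The vector $(a_j)$ is the average of these indicators, so it lies in $W$. By (1), its inner product with each basis vector is $1$. These conditions determine it. The basis can be recorded as an $N\times N$ binary matrix, repeating rows if necessary.

(c) Let $a=a_i<1$, which is rational by Lemma 1. For $j\ne i$, give weight $a_j^2$ to the independent set of layers where $j$ meets $i$. The total weight is $1-a^2$. By (2) and $o^v_{ij}\le a_j$, each layer is covered with weight at least $a(1-a)$. Thus $\chi_f\le(1+a)/a$, that is, $a\le1/(\chi_f-1)$.

Conversely, let $a=h/n\le1/(\chi_f-1)$. Give every layer $n$ neurons, and let cell 1 hold $h$ of them. Normalizing a rational optimal fractional coloring gives a random independent set containing each vertex with probability at least $1/\chi_f\ge a/(1+a)$. Deleting vertices at random, we obtain an independent set $I$ with rational law and $\Pr(v\in I)=a/(1+a)$ for all $v$.

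Given $I$, choose one neuron per layer independently. Choose it uniformly inside cell 1 if $v\in I$, and uniformly outside cell 1 otherwise. This thread never uses a link of cell 1. A link with one end in cell 1, and a link with no end in cell 1, are used with the respective probabilities
$$\frac{a/(1+a)}{h(n-h)}\qquad\text{and}\qquad\frac{(1-a)/(1+a)}{(n-h)^2}.$$
Both equal $1/(n^2-h^2)$. Clear denominators and apply Lemma 5. The layers have equal sizes, so the resulting threads are proportional submodels. Together with cell 1, of share $a^2$, they form a link partition. ∎

#### 2) Proof of Theorem 2

Equal shares force $1/\sqrt N$ to be rational, so $N$ is a square. A $\sqrt N$-split gives the converse.

Let $M=\{3r+8t:r,t\in\mathbb Z_{\ge0}\}$. The nonnegative integers missing from $M$ are $1,2,4,5,7,10,13$. A 2-split of one submodel adds three cells and a 3-split adds eight, so every $N$ with $N-1\in M$ occurs.

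For the converse, restrict the partition to a triangle and use induction on $N$. We may assume $2\le N\le14$. If the cells fall into four or nine groups, each filling a box, then $N-1\in M$ by induction. Let $a=a_1$ be the largest width. Lemma 2 with $P=\{1\}$ gives $a\le1/2$, and (3) gives $a\ge1/3$.

*Case $a=1/2$.* Lemma 2, applied to $P=\{1\}$ in each layer, gives three disjoint groups filling boxes of width $1/2$. With cell 1 they have total share one, so we have four boxes.

*Case $1/3<a<1/2$.* We show that at least five cells meet cell 1 in each layer. This gives $N\ge16$, a contradiction.

Fix a layer. The neurons of cell 1 have owner sets $\{1\}\cup T$, with $|T|\ge2$ by (1). If only one $T$ occurred, its members would have width at least $a$, contradicting (1). So two different sets $T,T'$ occur, and $|T\cup T'|\ge4$ by Lemma 3.

Suppose that exactly four cells meet cell 1. By Lemma 3, $T$ and $T'$ are disjoint pairs, no third set occurs, and all four cells have width $(1-a)/2$. One pair, say $T=\{i,l\}$, shares at most a fraction $a/2<a_i$ of the layer with cell 1. Hence $i$ holds a neuron $y$ outside cell 1. Lemma 3 forces $\{1,i,l\}\setminus O(y)=\{1,l\}$ and $a=a_l$. Then $a=1/3$, a contradiction.

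*Case $a=1/3$.* Call a cell *large* if its width is $1/3$, and let $k$ be the number of large cells. Every owner set has at least three elements. Those with exactly three, which we call *triples*, consist of large cells. Since $\sqrt{14}<4$, (3) shows that every layer has a triple. Triples from different layers share exactly one cell, so $k\ge6$.

If $k=9$, then $N=9$. If $k=8$, consider the total width of the non-large owners of a neuron. It is a multiple of $1/3$, and its average over a layer is $1/9$. These cells therefore occupy at most a third of each layer. Their total share is $1/9$, so they fill a ninth box.

Now let $k\in\{6,7\}$. If some layer has only one triple, at least two thirds of its neurons have four or more owners. Then $\sum_ja_j\ge11/3$. Cauchy–Schwarz over the non-large cells gives
$$N\ge k+\frac{((11-k)/3)^2}{(9-k)/9}=13+\frac4{9-k}>14 .$$
So every layer has at least two triples. Two disjoint triples in each of two layers would involve eight large cells. Hence some layer, say layer 1, has intersecting triples. By Lemma 3 we may name them $\{1,2,3\}$ and $\{1,4,5\}$.

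The sets $B_i=A_{2,i}$ and $C_i=A_{3,i}$, for $i\le3$, partition layers 2 and 3. By Lemma 3, cells 4 and 5 hold $B_2\times C_3$ and $B_3\times C_2$. Apply Lemma 2 to $\{2,4\}$ and $\{3,5\}$ in layer 2, and to $\{2,5\}$ and $\{3,4\}$ in layer 3. Each time $o=\sigma=1/3$. We obtain filled boxes over $B_2\times C_1$, $B_3\times C_1$, $B_1\times C_2$ and $B_1\times C_3$. With cells $1,\dots,5$, these are nine boxes containing all cells. ∎

#### 3) Proof of Corollary 1

Theorem 1(c) gives $a_j\le1/q$. Hence $N=q^2$ and all widths equal $1/q$. Summing (2) over the $q+1$ layers gives $\sum_{j\ne i}\sum_vo^v_{ij}=(q^2-1)/q$. Each inner sum has at most one nonzero term, of size at most $1/q$. Thus any two cells coincide in one layer and are disjoint in all others.

The owner sets have $q$ elements, and each pair of cells lies in exactly one of them. They are therefore the lines of an affine plane. Conversely, the $q+1$ parallel classes of an affine plane define a $q$-split. ∎

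#### 4) Proof of Theorem 3

Put $q=\lfloor\sqrt N\rfloor$. With at most $N$ active cells, (3) gives $\max_ja_j\ge1/q$. The latency is thus at least $N/q^2$. A $q$-split attains this value, and it exists in the stated cases. ∎

#### 5) Proof of Theorem 4

For the lower bound, take $s_j=4^{-\lfloor(j-1)/3\rfloor}/Z_N$. Restrict any proportional link partition to a triangle. By Lemma 4, for some $i$ at least $3i+1$ cells have share at least $4^{-i}$. Only $3i$ cells have speed above $4^{-i}/Z_N$. Hence $w_j/s_j\ge Z_N$ for some $j$.

For the upper bound, run Algorithm 1 with $p=2$ and $\lambda=Z_N$, and suppose that $U=\sum_ju_j<1$. Then $u_j>\lambda s_j/4$ for every $j$, so $U>Z_N/4$. Since $U$ is a sum of $N$ powers of $1/4$, and carrying lowers the digit sum, its base-4 digits sum to at most $N$. The largest number below one with this property has as many leading digits $3$ as possible, and equals $Z_N/4$. This is a contradiction, so the algorithm succeeds. ∎

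#### 6) Proof of Theorem 5

Take $N=\lceil(\chi_f-1)^2\rceil-1$ identical cells. By Theorem 1(c), only one can be active, so the penalty is $N$. For the upper bound, $\lambda=p^2$ gives $u_j\ge s_j$ in Algorithm 1.

For the last claim, put
$$\varepsilon=\max_js_j,\quad Q=\lfloor(2\varepsilon)^{-1/6}\rfloor,\quad T=Q^2,\quad \lambda=\Big(1+\frac1T\Big)^2\Big(1+\frac{2p+1}T\Big).$$
By the bound $p^2$ and a suitable choice of $C$, we may assume that $\varepsilon$ is small enough that $Q\ge q_0(\chi)$ and $\lambda\le2$. Then $\sqrt{\lambda s_j}\le1/(QT)$.

Round $\sqrt{\lambda s_j}$ down to a width $1/(Qtp^i)$ with integers $T\le t<pT$ and $i\ge0$, and call $t$ the type of the cell. Consecutive such widths have ratio at most $1+1/T$. The rounded shares therefore sum to at least $1+(2p+1)/T$.

A $Q$-split gives $T$ boxes, each of share $1/T$. Process the types in increasing order. While a box is free and the unused cells of type $t$ have total share at least $1/T$, apply a $t$-split to that box. Use the result as the pool in Algorithm 1 for these cells, which fills the box. When this is no longer possible, change the remaining cells of type $t$ to type $t+1$, keeping $i$.

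Suppose that a box is still free at the end. Each change of type then affected total share below $1/T$, and lost at most a fraction $2/T$ of it. All changes together lost at most $2p/T$, and the final remainder is below $1/T$. The initial total was thus below $1+(2p+1)/T$, a contradiction. Hence $\Lambda\le\lambda=1+O(\varepsilon^{1/3})$. ∎

#### 7) Proof of Theorem 6

(a) Use as colors the pairs of cells and one extra color $0$. Cut a layer of color $\{i,j\}$ into $N-1$ equal parts, one held by both $i$ and $j$ and one by each other cell. Cut a layer of color $0$ into $N$ equal parts, one per cell. A proper coloring gives disjoint masks with ratio at least $1/(N(N-1))$.

Conversely, suppose that a ratio $\rho>1/N^2$ is achieved. Color each layer by a pair of cells that meet in it, or by $0$ if there is none. Adjacent layers cannot receive the same pair. If adjacent layers $u,v$ both received $0$, then Cauchy–Schwarz would give $N\sqrt\rho\le\sum_j\sqrt{a_{u,j}a_{v,j}}\le1$. So the coloring is proper.

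(b) Keeping $N$ submodels of a $p$-split gives the right inequality.

For the left one, let a ratio $\rho$ be achieved and put $x=\rho^{-1/2}$. Call cell $j$ *thin* in $v$ if $a_{v,j}<1/x$. The layers where a cell is thin form an independent set, to which we give weight $N/x$. To the set of layers where a given pair of cells meets, we give weight $1$. The total weight is at most $N^2(x+2)/(2x)$.

Consider a layer with $h$ thin cells. At most $x$ of the other cells can be pairwise disjoint there. By Turán's theorem, a graph with $m$ vertices and independence number at most $x$ has at least $m(m/x-1)/2$ edges. The layer is therefore covered with weight at least
$$\frac{hN}x+\frac{N-h}2\Big(\frac{N-h}x-1\Big)\ge\frac{N(N-x)}{2x}.$$
It follows that $\chi_f(N-x)\le N(x+2)$, which rearranges to the claim. ∎

### B. Proof of Lemmas

#### 1) Proof of Lemma 1

Along a walk in $G$, the value $a_{v,j}$ alternates between two numbers with product $w_j$. An odd cycle makes them equal, and $G$ is connected.

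The owners of a neuron partition any adjacent layer, which gives (1). Summing (1) over $x\in A_{v,i}$ and dividing by $|X_v|$ gives (2). In (3), the first inequality follows from (1), the equality is double counting, and the last inequality is Cauchy–Schwarz with $\sum_ja_j^2=1$. ∎

#### 2) Proof of Lemma 2

Let $Y$ be the common set of neurons, and let $R$ be the set of cells outside $P$ holding a neuron of $Y$. In each of the other two layers, the cells of $P$ are pairwise disjoint and leave a fraction $\sigma$ free. A cell of $R$ already meets every cell of $P$, so it lies in these free sets. Since masks are disjoint, $\sum_{j\in R}a_j^2\le\sigma^2$.

Let $o_j\le a_j$ be the fraction of the layer that lies in $Y$ and is held by $j$. Summing (1) over $Y$ gives
$$o\sigma=\sum_{j\in R}o_ja_j\le\sum_{j\in R}a_j^2\le\sigma^2 .$$
If $o=\sigma$, then $o_j=a_j$ for all $j\in R$. These cells then lie in the stated box and have total share $\sigma^2$, so they fill it. ∎

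#### 3) Proof of Lemma 3

The cells of $S\setminus T$ and those of $T\setminus S$ partition the same subset of layer 2, and likewise of layer 3. In particular, both differences are nonempty. If $S\setminus T=\{i\}$, a cell of $T\setminus S$ would meet $i$ in both layers, which is impossible.

Let $S\setminus T=\{i,l\}$. A cell of $T\setminus S$ meets neither $i$ nor $l$ in both layers. It therefore lies in $A_{2,i}\times A_{3,l}$ or in $A_{2,l}\times A_{3,i}$. The cells of the first kind partition both $A_{2,i}$ and $A_{3,l}$, so their total width equals both $a_i$ and $a_l$. The same holds for the second kind with $i$ and $l$ exchanged. If there are only two cells, there is one of each kind, and each holds its whole rectangle. ∎

#### 4) Proof of Lemma 4

We use induction on $N$. For $N=1$, take $i=0$. For $N\ge2$, order the widths as $a=a_1\ge a_2\ge\cdots$. Lemma 2 gives $a\le1/2$.

If $a=1/2$, Lemma 2 gives three boxes of width $1/2$, filled by disjoint groups of the other cells. By induction, box $c$ contains $3i_c+1$ cells of width at least $2^{-i_c-1}$. Put $i=1+\max_ci_c$. One box supplies $3i-2$ cells of width at least $2^{-i}$. Each other box supplies at least one, and cell 1 is a further one. This makes $3i+1$.

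Now let $a<1/2$, so that $N\ge9$ by (3). Suppose that the claim fails. Then $a_j<2^{-\lfloor(j-1)/3\rfloor}$ for every $j$, and so
$$\sum_{j\ge7}a_j^2<3\sum_{i\ge2}4^{-i}=\frac14 .\tag{4}$$
The first six cells thus have total share above $3/4$. In particular, $a>1/3$.

*Case $1/3<a\le2/5$.* Each of the cells $2,\dots,5$ meets cell 1 in at most one layer. Two of them therefore avoid cell 1 in the same two layers, and they avoid each other in one of those. Hence $a+a_4+a_5\le1$.

Put $\mu=\max\{a_4,(1-a)/2\}$. Then $(1-a)/2\le\mu\le a$ and $a_6\le a_5\le1-a-\mu$, so
$$\sum_{j\le6}a_j^2\le3a^2+\mu^2+2(1-a-\mu)^2 .$$
The right side is convex in $(a,\mu)$. This point lies in the triangle with vertices $(\frac13,\frac13)$, $(\frac25,\frac3{10})$ and $(\frac25,\frac25)$, where the values are $\frac23$, $\frac34$ and $\frac{18}{25}$. The sum is therefore at most $3/4$, a contradiction.

*Case $2/5<a<1/2$.* Let $o_j=\sum_vo^v_{1j}$, a sum with at most one nonzero term. We have $o_j\le a_j$, and Lemma 2 with $P=\{1,j\}$ gives $o_j\le1-a-a_j$. Thus $o_ja_j\le\min\{a_j^2,(1-a)^2/4\}$. Summing (2) over the three layers and using (4), we obtain
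$$\frac{18}{25}<3a(1-a)=\sum_{j\ge2}o_ja_j<\frac54(1-a)^2+\frac14<\frac7{10},$$
which is impossible. ∎

#### 5) Proof of Lemma 5

It suffices to reduce $m$ to $m/\ell$ for a prime $\ell$ dividing $m$, and then repeat.

Orient the edges of $G$, and put $\kappa_{uv}=1/(t_u-t_v)$ for indeterminates $t_v$. Every nontrivial $\mathbb F_\ell$-linear combination of the $\kappa_{uv}$ is a nonzero rational function, because it has a pole along some hyperplane $t_u=t_v$. There are finitely many such combinations. In a large enough finite field $F\supseteq\mathbb F_\ell$, we can therefore choose the $t_v$ so that the $\kappa_{uv}$ are defined and linearly independent over $\mathbb F_\ell$.

Let $\operatorname{Tr}:F\to\mathbb F_\ell$ be the trace. The trace form is nondegenerate, so the map $\varphi\mapsto(\operatorname{Tr}(\kappa_e\varphi))_{e\in E}$ is onto $\mathbb F_\ell^E$.

For each link of $\mathcal L$, label its $m$ threads by elements of $\mathbb F_\ell$, using each label $m/\ell$ times. Let $c_{b,e}$ be the label of thread $b=(b_v)_v$ on edge $e$. Choose $\varphi_{b,v}\in F$ so that $\operatorname{Tr}(\kappa_e\varphi_{b,v})$ equals $c_{b,e}$ when $v$ is the tail of $e$, and $0$ for all other edges $e$.

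Replace each neuron $x$ by $\{x\}\times F$, and replace $b$ by the threads
$$\big((b_v,\ y+t_vz+\varphi_{b,v})\big)_{v\in V},\qquad y,z\in F,\quad\operatorname{Tr}z=0 .$$
On an edge oriented from $u$ to $v$, the link between $(b_u,\xi)$ and $(b_v,\xi')$ determines
$$z=\kappa_{uv}(\xi-\xi'-\varphi_{b,u}+\varphi_{b,v}),$$
and then determines $y$. The threads replacing $b$ thus cover this link once if $\operatorname{Tr}(\kappa_{uv}(\xi-\xi'))=c_{b,uv}$, and not at all otherwise. Every copy of a link of $\mathcal L$ is therefore covered exactly $m/\ell$ times, and no other link is covered. ∎
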